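# A Sharp Delay Threshold for Networked Supervisory Control Synthesis of Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked supervisors are usually synthesized in discrete time and for prescribed channel capacities. This paper drops both restrictions. The plant is a timed automaton with integer constants. All of its transitions are reported to the supervisor, in order and with exact time stamps, and both channels have constant delays.

Given rational round-trip delays $0<\delta<\delta'$, the task is one of the following: synthesize a nonblocking and time-lock free supervisor for $\delta$ that permits every behavior permitted by any such supervisor for $\delta'$, or report correctly that none exists for $\delta'$. It is proved that this task is algorithmically solvable if and only if $\delta<1$. In that case it is solvable in doubly exponential time and is 2EXPTIME-hard.

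Consequently, the delay margin of a plant, truncated at one time unit, is computable to any precision. In contrast, noncomputable margins occur arbitrarily close above one. The slack between $\delta$ and $\delta'$ is necessary: for every fixed positive rational delay, the existence of a supervisor for exactly that delay is undecidable.

**Index Terms:** Timed automata, networked control, time delays, delay margin, nonblockingness, supervisory control, synthesis, decidability.

## I. Introduction

A supervisor that controls a plant over a network acts on outdated observations, and its commands take effect late. A designer needs to know how much delay the plant tolerates, and how to control it within that limit.

Supervisory control theory [1] synthesizes nonblocking supervisors that restrict a discrete-event system as little as possible. Timed discrete-event systems [2] add a *tick* event. Extensions to networked supervisory control (NSC) are surveyed in [3]. Rashidinejad, Reniers, and Fabian [4] give an NSC synthesis method for tick-based plants with constant delays and given channel capacities. They identify the size of the networked plant as an obstacle, and leave the networked control of timed automata [5] as future work.

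Three properties matter for that problem:

1) *Dense time.* Neither the events nor the delays should be tied to a tick.

2) *No prescribed capacity.* A negative answer should mean that no supervisor exists, whatever the capacity of the channels.

3) *Nonblockingness and permissiveness.* The supervisor should keep marked states reachable, let time progress, and preserve admissible behavior.

Without delays, timed games are decidable [6] and EXPTIME-complete [7], and nonblocking, maximally permissive supervisors for timed automata are synthesized in [8]. Delays hide information from the supervisor. Timed control under partial observation is undecidable in general, and becomes decidable when the resources of the controller are fixed [9].

The closest work is by Larsen and Zimmermann [10]. They study timed games in which actions are scheduled with integer delays. They prove undecidability when arbitrarily many actions may be pending, and give a doubly exponential algorithm when their number is bounded. Their automaton takes part in both the scheduling and the execution of an action, so the pending actions can serve as a queue memory. In NSC, the plant does not see a command being sent, so that reduction does not apply.

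For discrete-time games, control under delay is studied in [11], and it is decidable whether every delay is tolerable [12]. In [15], a controller enforces opacity of a timed automaton by planning one unit interval at a time. Table I gives an overview.

| Citation | Dense time | Delays | No bound on pending commands | Nonblocking |
|---|---|---|---|---|
| [4] | ✗ | ✓ | ✗ | ✓ |
| [11], [12] | ✗ | ✓ | ✗ | ✗ |
| [8] | ✓ | ✗ | not applicable | ✓ |
| [10] | ✓ | ✓ | ✗ | ✗ |
| This paper | ✓ | below one unit, with slack | ✓ | ✓ |

*Table I. Settings in which a synthesis algorithm is given.*

The following conditions are assumed throughout. The constants of the plant are integers, every transition is observed in order and with its exact time, and the channels are lossless with constant delays. Under these conditions, this paper makes three contributions:

1) *Synthesis.* For a round-trip delay below one time unit and an arbitrarily small slack, a synthesis algorithm is given that needs no bound on capacities or event rates. Its doubly exponential running time is matched by 2EXPTIME-hardness.

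2) *A sharp threshold.* From one time unit on, no amount of slack makes synthesis possible. Delay margins below one are computable, and those above one need not be.

3) *Necessity of the slack.* Existence of a supervisor for one exact rational delay is undecidable, however small that delay is.

The threshold has a simple cause. If the round trip is shorter than one time unit, the supervisor learns of every clock reset before it commits to commands for the instant at which that clock reaches 1. The pending commands then fall into blocks that may merge, but are never split. Each block can therefore be summarized by an element of a finite monoid.

Such summaries of words are borrowed from delay games [13], [14]. Regions, and the idea of testing a computation at a hidden position, are due to Alur and Dill [5].

Section II introduces the framework and the problem. Section III presents the synthesis method, and Section IV its limits. Section V concludes. Lemmas and proofs are collected in the appendices.

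## II. Basic NSC Problem

### A. Timed Automata

A plant is a timed automaton
$$G=(A,X,\Sigma,E,I,a_0,A_m).$$
Here $A$, $X$, $\Sigma$, and $E$ are finite sets of locations, clocks, events, and edges. The map $I$ assigns invariants to locations, $a_0$ is the initial location, and $A_m$ is the set of marked locations. The events are partitioned into controllable events $\Sigma_c$, also called *commands*, and uncontrollable events $\Sigma_{uc}$.

An edge has a source, a guard, an event, a set of clocks to reset, and a target. Guards and invariants are Boolean combinations of comparisons of single clocks with natural numbers. Since time can be rescaled, "one time unit" may be read as the greatest common divisor of these numbers.

A state $(a,v)$ consists of a location and a clock valuation satisfying its invariant. Delays and edges have the usual semantics. A *run* $\rho$ is a finite timed word over $E$, together with a duration $|\rho|$, that $G$ can execute. It starts in $(a_0,\mathbf 0)$ unless stated otherwise. Several edges may share a time stamp. An *extension* of a run adds further delays and edges.

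For a timed word $w$, the part with time stamps below $t$ is denoted by $w_{<t}$. For a run with $|\rho|\ge t$, the run $\rho_{<t}$ has duration $t$ and is called $\rho$ *cut at* $t$.

### B. Motivating Examples

In these examples, a command can depend on an event only if it takes effect at least $\delta$ later. The delay margin is the supremum of the values of $\delta$ for which control is possible.

**Example 1 (Challenges).** A *challenge* is one of two uncontrollable events $c_0,c_1$. The plant stores its index and uses it for one purpose only: it blocks unless the next *reply*, which is one of the commands $r_0,r_1$, has the same index. A supervisor can reply after $\delta$ time units, but not earlier (Lemma 5).

Suppose that the plant issues $q$ challenges, each after the first at the instant of the previous reply. If it demands the last reply within $p$ time units of the first challenge, its margin is $p/q$.

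**Example 2 (Irrational Margin).** Let the clocks $x_1,x_2$ be reset whenever they reach 1, so that each stores a phase modulo 1. To *advance* $x_i$, the plant issues a challenge at that phase and resets $x_i$ at the reply, which must come in less than one time unit. The advance *wraps* if the phase reaches or passes an integer, which a third clock detects.

The plant advances $x_1$ forever, and advances $x_2$ once after each wrap of $x_1$. A counter starts at 0. It decreases by 1, but not below 0, at each advance of $x_1$, and increases by 2 at each wrap of $x_2$. The plant blocks if the counter exceeds 5.

Any $n$ consecutive advances of $x_1$ cause at least $n\delta^2-2$ wraps of $x_2$. They cause at most $n\delta^2+2$ if every reply takes exactly $\delta$. Control is therefore possible exactly when $2\delta^2\le1$, and the margin is $1/\sqrt2$.

### C. NSC Framework

The observation and control channels have constant delays $N_o>0$ and $N_c>0$. The *round-trip delay* is $\delta=N_o+N_c$. Commands are indexed by the time at which they reach the plant. The supervisor starts $N_c$ time units before the plant, which plays the role of Assumption 1 in [4].

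**Definition 1 (Schedule).** A *schedule* $u$ is a finite or infinite timed word over $\Sigma_c$ with finitely many letters in every bounded interval. A run $\rho$ *follows* $u$ if its timed word of controllable events is a prefix of $u$ that contains $u_{<|\rho|}$. ∎

Thus, an arriving command preempts time, but it does not preempt uncontrollable events. A command that the plant drops, or may ignore, is modeled by a self-loop.

**Definition 2 (Networked Supervisor).** A *$\delta$-supervisor* $S$ maps each finite timed word $w$ over $E$ to a nonempty set $S(w)$ of schedules such that, for all $t\ge0$,
$$w_{<t}=w'_{<t}\ \Longrightarrow\ \{u_{<t+\delta}:u\in S(w)\}=\{u_{<t+\delta}:u\in S(w')\}.\tag{1}$$
It is *deterministic* if every $S(w)$ is a singleton. ∎

No restriction is placed on memory or precision. For a deterministic plant, observing edges is the same as observing events.

**Definition 3 (Proper Supervisor).** A *configuration* of $S$ is a pair $(\rho,u)$ such that $u\in S(\rho)$ and the run $\rho$ follows $u$. The set of runs of configurations is $L(S)$.

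A *continuation* of $(\rho,u)$ is a configuration $(\rho',u')$ such that $\rho'$ extends $\rho$, and $u'$ agrees with $u$ on the commands already sent, that is, up to time $|\rho|+N_c$.

The supervisor is *nonblocking* if every configuration has a continuation ending in a marked location. It is *time-lock free* if every configuration has continuations of arbitrarily large duration. It is *proper* if it is both. ∎

Controllability holds by construction. By Lemma 1, a supervisor cannot disable an uncontrollable edge, and it stops time only through an arriving command.

**Property 1 (Properness).** A $\delta$-supervisor $S$ is proper if and only if:

- (P1) every run in $L(S)$ has an extension in $L(S)$ that ends in a marked location, and
- (P2) for every configuration $(\rho,u)$, some extension of $\rho$ of duration $|\rho|+\delta$ follows $u$.

In particular, only the sum $N_o+N_c$ matters, and a proper $\delta'$-supervisor is a proper $\delta$-supervisor for $0<\delta\le\delta'$.

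*Proof.* See Appendix B-A. ∎

**Definition 4 (Delay Margin).** A delay $\delta>0$ is *tolerable* for $G$ if a proper $\delta$-supervisor exists. The *delay margin* $\delta^*(G)\in[0,\infty]$ is the supremum of the tolerable delays, or 0 if there are none. ∎

**Remark 1.** With a global clock, a channel that reorders messages and has bounded delays can be made to fit this framework. Messages are stamped, numbered, and held by the receiver until the worst-case delay has elapsed.

### D. Problem Formulation

The *Basic NSC Problem* is the following. Given a plant $G$ and rationals $0<\delta<\delta'$, do one of the following:

- provide a finite description of a proper $\delta$-supervisor $S$ such that $L(S')\subseteq L(S)$ for every proper $\delta'$-supervisor $S'$, or
- report correctly that $\delta'$ is not tolerable.

The difference $\delta'-\delta$ is the *slack*. All numbers are encoded in binary.

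## III. Networked Supervisory Control Synthesis

In this section, $\delta<1$. By Property 1, $\delta'$ may be replaced by $\min(\delta',1)$. Let $N=\lceil2/(\delta'-\delta)\rceil$, $h=1/N$, and $d=\lfloor\delta'/h\rfloor$. Then $2\le d\le N$ and
$$\delta\le(d-1)h,\qquad dh\le\delta'\le1.\tag{2}$$
The interval $[kh,(k+1)h)$ is *slot* $k$. Slots only determine when decisions are taken. Events and commands keep arbitrary real time stamps.

### A. Networked Plant

**Definition 5 (Networked Plant).** A *position* is a triple $z=(a,v,\pi)$, where $(a,v)$ is a state and $\pi$ is a finite schedule with time stamps in $[0,dh)$. It is *initial* if $(a,v)=(a_0,\mathbf0)$.

1) An *attempt* of $z$ is a run from $(a,v)$ that follows $\pi$, has duration at most $h$, and has all its edges before time $h$. An *execution* is an attempt of duration $h$.

2) The position is *locking* if some attempt extends to no execution. It is *marked* if some execution visits a marked location.

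3) An execution ending in $(a',v')$ has the *outcome* $(a',v',\pi')$, where $\pi'$ is the part of $\pi$ in $[h,dh)$, shifted by $-h$.

4) A *commitment* of this outcome is any position $(a',v',\pi'')$ with $\pi''_{<(d-1)h}=\pi'$.

A *path* is a sequence of positions in which each is a commitment of an outcome of its predecessor. ∎

Positions contain real numbers and arbitrarily many commands. They are now mapped to finitely many types.

*Regions.* At the start of each slot, auxiliary clocks are initialized. These are $N$ *grid clocks* with values $0,h,\dots,(N-1)h$, and a *copy* of each plant clock. They are never reset or tested during the slot.

Let $M$ be the largest constant of $G$. The *region* of a state records:

- the location and the numbers $\min(\lfloor v(x)\rfloor,M+1)$ for $x\in X$;
- for all clocks, including the auxiliary ones, which values are integers and how the fractional parts are ordered.

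*Moves.* For a state $s$, let $\lambda(s)\in(0,h]$ be the least positive time after which some clock is an integer. Let $\circ$ and $\bullet$ be new letters.

- For $b\in\Sigma_c$, a *partial $b$-move* is a run from $s$ of duration 0 with only uncontrollable edges. A *$b$-move* is such a run followed at once by a $b$-edge.
- For $b=\circ$, fix a length $\tau\in(0,\lambda(s))$. For $b=\bullet$, let $\tau=\lambda(s)$. A *partial $b$-move* is a run from $s$ of duration at most $\tau$ whose edges are uncontrollable and occur before $\tau$. It is a *$b$-move* if its duration is $\tau$.

Let $Q$ consist of a symbol $\bot$ and all pairs $(r,f)$ of a region and a bit. For each letter $b$, the relation $\mu(b)\subseteq Q\times Q$ contains:

- $((r,f),(r',f'))$ if some $b$-move leads from $r$ to $r'$, where $f'=1$ exactly when $f=1$ or that move visits a marked location;
- $((r,f),\bot)$ if some partial $b$-move from $r$ extends to no $b$-move;
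- $(\bot,\bot)$.

By Lemma 2, this depends neither on the state chosen in $r$ nor on $\tau$. The map $\mu$ is extended to words by composition of relations.

**Definition 6 (Types).** Consider a position $(a,v,\pi)$ with $H=dh$, or an outcome with $H=(d-1)h$. A *cut point* is a time $\theta\in[0,H]$ that is a multiple of $h$ or satisfies $v(x)+\theta\in\mathbb N$ for some $x\in X$. Let $0=\theta_0<\dots<\theta_n=H$ be the cut points.

The *block* $\beta_i$ lists the commands of $\pi$ in $[\theta_{i-1},\theta_i)$ in order. A letter $\circ$ is written before each group of simultaneous commands whose time exceeds $\theta_{i-1}$. Thus $\beta_i\in\Sigma_c^*(\circ\,\Sigma_c^+)^*$.

The *type* of a block $\beta$ consists of $\mu(\beta)$ and a bit telling whether $\beta$ starts with a command. The *type* of the position or outcome consists of its region, with freshly initialized auxiliary clocks, and the sequence of its block types. ∎

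**Property 2 (Finite Abstraction).**

1) The type of a position determines whether it is locking, whether it is marked, and the set of types of its outcomes.

2) The type of an outcome determines the set of types of its commitments.

3) These data, and the types of the initial positions, are computable in doubly exponential time.

*Proof.* See Appendix B-B. ∎

### B. Synthesis

Let $w$ be a finite timed word over $E$, $u$ a schedule, and $k\ge0$. The position $z_k(w,u)$ is *defined* if $w_{<kh}$, with duration $kh$, is a run that follows $u$. It then consists of the last state of that run and the part of $u$ in $[kh,(k+d)h)$, shifted by $-kh$.

A set $W$ of types is identified with the set of positions having these types. Define
$$S_W(w)=\{u:\ z_k(w,u)\in W\text{ for every }k\text{ for which it is defined}\}.\tag{3}$$
The finite set $W$ and the relations $\mu(b)$ describe $S_W$.

**Algorithm 1.** Networked supervisory control synthesis

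*Input:* $G$ and rationals $0<\delta<\delta'\le1$.

1. Compute the data of Property 2.
2. Let $W$ be the set of types of positions that are not locking.
3. Remove from $W$ every type with an outcome that has no commitment in $W$.
4. Remove from $W$ every type from which no path within $W$ leads to a marked type.
5. Repeat steps 3 and 4 until $W$ is stable.
6. If $W$ contains an initial position, return $S_W$. Otherwise, return "no result".

Each repetition except the last removes a type. By Property 2, the algorithm therefore terminates in doubly exponential time.

**Theorem 1 (Proper Supervisor).** If Algorithm 1 returns $S_W$, then $S_W$ is a proper $\delta$-supervisor.

*Proof.* See Appendix B-C. ∎

**Theorem 2 (Completeness and Permissiveness).** If $S'$ is a proper $\delta'$-supervisor, then Algorithm 1 returns $S_W$, and $L(S')\subseteq L(S_W)$.

*Proof.* See Appendix B-D. ∎

Hence Algorithm 1 solves the Basic NSC Problem whenever $\delta<1$. If permissiveness is not required, a sufficient control channel capacity is obtained as well.

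**Theorem 3 (Finite Capacity).** If Algorithm 1 returns $S_W$, then some deterministic proper $\delta$-supervisor schedules at most $2^{O(|Q|^2)}$ commands per slot.

*Proof.* See Appendix B-E. ∎

**Corollary 1 (Computable Margin).** Given $G$, the number $\min(\delta^*(G),1)$ is computable to any precision. Moreover, one procedure decides whether a given rational $\delta\in(0,1)$ is tolerable, provided that $\delta\ne\delta^*(G)$.

*Proof.* See Appendix B-F. ∎

## IV. Limits of Synthesis

The following results hold already for deterministic plants whose only unmarked location is a sink.

**Theorem 4 (Hardness).** For all fixed rationals $0<\delta<\delta'$ with $\delta<1$, it is 2EXPTIME-hard to distinguish plants that tolerate $\delta'$ from plants that do not tolerate $\delta$.

*Proof.* See Appendix B-G. ∎

**Theorem 5 (Undecidability).**

1) For every fixed rational $\delta>0$, it is undecidable whether a given plant tolerates $\delta$.

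2) No algorithm distinguishes plants that tolerate every delay from plants that do not tolerate the delay 1.

*Proof.* See Appendix B-H. ∎

A solution of the Basic NSC Problem must return a supervisor when $\delta'$ is tolerable, and cannot do so when $\delta$ is not. Theorems 1, 2, 4, and 5 therefore give the main result.

**Corollary 2 (Threshold).** Fix rationals $0<\delta<\delta'$. If $\delta<1$, the Basic NSC Problem is solvable in doubly exponential time and is 2EXPTIME-hard. If $\delta\ge1$, no algorithm solves it.

The threshold also appears for individual plants.

**Theorem 6 (Noncomputable Margins).** Let the real number $\alpha>1$ be the limit of a computable nondecreasing sequence of rationals. Then some plant has delay margin $\alpha$. In particular, every interval $(1,1+\varepsilon)$ contains a noncomputable delay margin.

*Proof.* See Appendix B-I. ∎

## V. Conclusions and Future Work

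For timed automata with integer constants, exact observations, and constant delays, networked synthesis with slack is solvable precisely when the round trip is shorter than one time unit. In that range, a control channel capacity can be derived rather than assumed.

Corollary 1 eventually confirms that a positive margin is positive, but it does not decide whether $\delta^*(G)>0$. That question is left open. Unobservable events and inexact time stamps are not treated. A symbolic version of Algorithm 1 would be needed for large plants.

## Appendix A: Technical Lemmas

**Lemma 1 (Unnoticed Deviations).** Let $(\rho,u)$ be a configuration of a $\delta$-supervisor, and let $t\ge0$. Let $\rho'$ be a run that follows $u$ and has the same timed edges as $\rho$ before $t$. Suppose that $|\rho'|\le t+\delta$ and that $\rho'$ has no controllable edge at time $t+\delta$. Then there is a configuration $(\rho',u')$ with $u'_{<t+\delta}=u_{<t+\delta}$. In particular, $L(S)$ is prefix-closed.

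*Proof.* By (1), some $u'\in S(\rho')$ agrees with $u$ before $t+\delta$. Whether $\rho'$ follows a schedule depends only on that part. For a prefix $\rho'$ of $\rho$, take $t=|\rho'|$. ∎

**Lemma 2 (Moves).** Let $s,s'$ have the same region, and let $b$ be a letter. If $b\in\{\circ,\bullet\}$, let $\tau,\tau'$ be lengths allowed for $b$ at $s,s'$. Multiply all times by $\tau'/\tau$, or by 1 if $b\in\Sigma_c$. This maps the moves and partial moves for $b$ from $s$ bijectively to those from $s'$, preserving extensions and the regions visited. Moreover, $\mu(b)$ is computable in exponential time.

*Proof.* At time 0, the claim holds because regions determine guards, invariants, and the effect of resets.

Consider a time $\theta$ with $0<\theta<\lambda(s)$. The clocks not yet reset have their original integer parts and fractional ordering, and none is an integer. A clock last reset at $\theta_0\le\theta$ has value $\theta-\theta_0<1$. This is at most the fractional part of any clock $x$ that has not been reset, with equality exactly when $\theta_0=0$ and $x$ is an integer in $s$. The reset clocks are ordered by their reset times.

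At $\theta=\lambda(s)$, the only difference is that the clocks that had the largest fractional part in $s$, and were not reset, become integers.

The current region is thus determined by the region of $s$, the location, and the order of $0$, the last reset times, $\theta$, and $\lambda(s)$. Rescaling preserves these data, so it preserves guards and invariants. There are exponentially many such data, and $\mu(b)$ is obtained by reachability tests in the graph that they form. ∎

A set $U$ of positions is called *viable* if:

- (V1) no member is locking;
- (V2) every outcome of a member has a commitment in $U$;
- (V3) from every member, a path within $U$ leads to a marked position.

**Lemma 3 (Largest Viable Set).** The final set $W$ of Algorithm 1 is viable and contains every viable set.

*Proof.* At termination, (V1)–(V3) hold for types. Property 2 transfers them to positions, with paths lifted one step at a time.

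Let $U$ be viable. Step 2 keeps all types of members of $U$. As long as these types are in $W$, steps 3 and 4 remove none of them. ∎

**Lemma 4 (Completing a Schedule).** Suppose that $w$ and $u$ satisfy the condition in (3) for the indices $0,\dots,k$. Then some $u'\in S_W(w)$ agrees with $u$ before $(k+d)h$.

*Proof.* The condition for index $j$ involves only $w_{<jh}$ and $u_{<(j+d)h}$. If $z_{k+1}(w,u)$ is defined, then so is $z_k(w,u)$, and the former is a commitment of an outcome of the latter. By (V2), slot $k+d$ of $u$ can be changed so that $z_{k+1}\in W$. This does not affect the earlier conditions. Repeating the step for all later indices fixes every slot and yields $u'$. ∎

**Lemma 5 (Replies).** Under a proper $\delta$-supervisor, a reply tested against a challenge occurs at least $\delta$ after that challenge.

*Proof.* Suppose that the challenge occurs at $t$ and the reply before $t+\delta$. End the run at the reply, and change the index of the challenge. By Lemma 1, both versions of the run are in $L(S)$. One of them blocks. ∎

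## Appendix B: Proofs of Properties and Theorems

### A. Proof of Property 1

Let $(\rho,u)$ be a configuration and $t=|\rho|$.

Assume (P1) and (P2). Cut the extension given by (P2) at $t+\delta$. By Lemma 1, the resulting run $\rho'$ is in $L(S)$. It contains exactly the commands $u_{<t+\delta}$. Every configuration whose run extends $\rho'$ therefore has a schedule agreeing with $u$ before $t+\delta$, and is a continuation of $(\rho,u)$. Now (P1) gives a marked continuation, and repeated use of (P2) gives arbitrarily long ones.

Conversely, let $S$ be proper. Then (P1) is immediate. For (P2), choose $n$ such that $\eta=\delta/n\le N_c$, and let $\rho_0=\rho$. Suppose that $i<n$ and that $\rho_i$ extends $\rho$, follows $u$, and has duration $t+i\eta$.

Lemma 1 gives a configuration $(\rho_i,u_i)$ with $u_i$ agreeing with $u$ before $t+\delta$. Cut a sufficiently long continuation of it at $t+(i+1)\eta$. The resulting run $\rho_{i+1}$ follows $u$. Hence $\rho_n$ witnesses (P2).

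Finally, (1) and (P2) for $\delta'$ imply the same conditions for $\delta\le\delta'$, and (P1) does not involve the delay. ∎

### B. Proof of Property 2

1) Let $z=(a,v,\pi)$, and let $\beta_1,\dots,\beta_j$ be its blocks in $[0,h)$. Put
$$\omega=\beta_1\bullet\beta_2\bullet\cdots\beta_j\bullet.$$

A clock reset during the slot does not reach 1 within it. The auxiliary clocks become integers exactly at the cut points of $z$. At any time before $h$, therefore, $\lambda$ is the distance to the next cut point of $z$.

It follows that the executions of $z$ are exactly the concatenations of moves for the letters of $\omega$. The lengths of these moves are the distances between consecutive instants that are command times or cut points. Every other attempt consists of moves for a proper prefix of $\omega$ and a partial move for the next letter.

Let $r$ be the region of $z$. By Lemma 2, $\mu(\omega)$ relates $(r,0)$ to $(r',f)$ exactly when some execution ends in $r'$, with $f$ telling whether it visits a marked location.

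If $\mu(\omega)$ relates $(r,0)$ to $\bot$, some attempt ends in a partial move that cannot be completed, so $z$ is locking. Otherwise, every attempt can be completed letter by letter.

The region determines $j$, so the type of $z$ determines $\mu(\omega)$. It therefore determines whether $z$ is locking or marked, and the set of final regions $r'$.

It remains to show that the type of $z$ and $r'$ determine the type of the outcome. Its region is obtained from $r'$ by renaming the grid clocks cyclically and reinitializing the copies. For its blocks, measure time from the start of the executed slot.

A clock reset at a time $\theta\in[0,h)$ is next an integer at $\theta+1$. By (2),
$$\theta+1\ge dh.$$
Hence **no new cut point appears in $[h,dh)$**. An old cut point in $(h,dh)$ survives if it is a multiple of $h$. Any other old cut point belongs to a copy, and it survives exactly when some plant clock has the same fractional part as that copy in $r'$.

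The blocks of the outcome thus arise from $\beta_{j+1},\beta_{j+2},\dots$ by merges that $r$ and $r'$ determine. Removing the cut point between $\beta$ and $\beta'$ gives the word $\beta\circ\beta'$ if $\beta'$ starts with a command, and $\beta\beta'$ otherwise. The merged block starts with a command exactly when $\beta$ does. Since $\mu$ is a morphism, the type of the merged block is determined by the types of $\beta$ and $\beta'$.

2) A commitment keeps the region and the blocks of the outcome, and adds blocks covering $[(d-1)h,dh)$. The region determines their number. Each covers an interval of positive length, so each can independently be any word of $\Sigma_c^*(\circ\,\Sigma_c^+)^*$.

3) The grid clocks have a fixed cyclic order. The number of regions is therefore at most $|A|\,(M+N+|X|)^{O(|X|+1)}$, which is exponential in the input size.

There are at most $2^{|Q|^2+1}$ block types. Those that occur are found by a search in the product of the monoid of relations with a fixed automaton that checks the block syntax and records the first-letter bit. The same search shows that each occurring type has a representative of length $O(2^{|Q|^2})$.

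A position has at most $d+|X|$ blocks, so there are doubly exponentially many types. An initial position has $d$ arbitrary blocks. The constructions in 1) and 2) can be carried out within the same bound. ∎

### C. Proof of Theorem 1

Since $W$ contains an initial position, Lemma 4 with $k=0$ shows that every $S_W(w)$ is nonempty.

Let $w_{<t}=w'_{<t}$ and $k=\lfloor t/h\rfloor$. The conditions in (3) for the indices $0,\dots,k$ are the same for $w$ and $w'$. By Lemma 4, $S_W(w)$ and $S_W(w')$ have the same restrictions to $[0,(k+d)h)$. By (2), $(k+d)h>t+\delta$. This proves (1).

Now let $(\rho,u)$ be a configuration and $k=\lfloor|\rho|/h\rfloor$. The part of $\rho$ from time $kh$ on is an attempt of $z_k(\rho,u)\in W$. By (V1), it extends to an execution. This gives a run $\rho_1$ of duration $(k+1)h$. By Lemma 4, there is a configuration $(\rho_1,u_1)$ in which $u_1$ agrees with $u$ before $(k+d)h$.

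Performing this step $d$ times gives an extension of $\rho$ that follows $u$ and has duration $(k+d)h>|\rho|+\delta$. Cutting it proves (P2).

By (V3), a path in $W$ leads from $z_{k+1}(\rho_1,u_1)$ to a marked position. Extend $\rho_1$ by the executions along this path, and then by an attempt of the last position that ends in a marked location before the slot ends. Fill the corresponding slots of the schedule with the commitments along the path. By Lemma 4, the resulting run is in $L(S_W)$. This proves (P1). ∎

### D. Proof of Theorem 2

Let $U$ be the set of positions $z_k(\rho,u)$ such that $(\rho,u)$ is a configuration of $S'$ and $kh\le|\rho|$. We show that $U$ is viable.

Take $z=z_k(\rho,u)\in U$. Since $dh\le\delta'$, Lemma 1 allows us to assume that $\rho=\rho_{<kh}$.

Append any attempt of $z$ to $\rho$. Lemma 1 gives a configuration $(\rho',u')$ for the resulting run, with $u'$ agreeing with $u$ before $(k+d)h$. Apply (P2) to it and cut at $(k+1)h$. This extends the attempt to an execution, which proves (V1).

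If the attempt is already an execution, then $z_{k+1}(\rho',u')\in U$ is a commitment of its outcome. This proves (V2).

For (V3), extend $(\rho,u)$ by (P2), then by (P1), and again by (P2), as in Appendix B-A. In the resulting configuration $(\hat\rho,\hat u)$, the schedule agrees with $u$ before $kh+\delta'$, so $z_k(\hat\rho,\hat u)=z$. The run visits a marked location in some slot $j\ge k$ and completes that slot. The positions $z_k(\hat\rho,\hat u),\dots,z_j(\hat\rho,\hat u)$ form the required path.

By Lemma 3, $U\subseteq W$. The empty run gives an initial position in $U$, so the algorithm returns $S_W$.

Every configuration $(\rho,u)$ of $S'$ satisfies the conditions in (3) up to $k=\lfloor|\rho|/h\rfloor$. Since $(k+d)h>|\rho|$, Lemma 4 gives $\rho\in L(S_W)$. ∎

### E. Proof of Theorem 3

Let the *rank* of a position in $W$ be its distance within $W$ to a marked position. By Property 2, the rank depends only on the type.

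Fix an initial position in $W$. For each outcome of a position in $W$, fix a commitment in $W$ of least rank. In all these choices, take each new block to be a shortest word of its type. Build the schedule slot by slot from these choices as long as $z_k$ is defined, and add no commands afterwards.

Slot $k+d-1$ of this schedule depends only on $w_{<kh}$. A position of positive rank has an outcome whose chosen commitment has smaller rank. The proof of Theorem 1 therefore applies to this deterministic supervisor. Each slot is filled with at most $|X|+1$ blocks, each of length $O(2^{|Q|^2})$. ∎

### F. Proof of Corollary 1

Run Algorithm 1 on $(i/n,(i+1)/n)$ for $1\le i<n$. Let $i$ be the largest index that gives a result, or 0 if there is none. By Theorems 1 and 2,
$$i/n\le\min(\delta^*(G),1)\le(i+2)/n.$$

If $\delta<1$ and $\delta\ne\delta^*(G)$, then $\delta$ lies outside this interval for large $n$. The side on which it lies decides whether it is tolerable. ∎

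### G. Proof of Theorem 4

The following conventions are used here and in the two remaining proofs.

*Plants.* There are two sinks, *good* and *bad*, which absorb all commands. Only *bad* is unmarked. Unexpected commands and failed checks lead to *bad*. A deadline is an uncontrollable edge to *bad* that is enabled once the deadline is missed. Invariants serve only to make an enabled uncontrollable event occur "at once".

These plants can follow every schedule forever. Hence a supervisor is proper exactly when no run in $L(S)$ reaches *bad*.

*Supervisors and plays.* A deterministic supervisor satisfies (1) if its commands at each time $s$ are determined by the edges up to time $s-\delta$.

Fix a rule by which the plant chooses its uncontrollable events, finitely many in each bounded interval. Repeated use of Lemma 1 gives an infinite run whose finite prefixes lie in $L(S)$. Such a run is called a *play*. If $S$ is proper, no deadline edge is ever enabled in a play.

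*Rows.* A tape configuration of a Turing machine is a word whose head cell also carries the state. A *row* is a word of pairs of symbols that spells two tape configurations $(C,C')$ of equal length. A finite automaton can check that $C'$ is a successor of $C$. A letter *matches* a letter of the next row if its second component equals the first component of the latter.

**Construction.** By [16], 2EXPTIME equals alternating exponential space. Consider an alternating machine and an input on which it uses $2^n$ cells, with $n$ polynomial in the input length. Assume that all computations halt, and that each tape configuration has successors numbered 0 and 1. A halting configuration is its own successor. Fix $D=\lceil\delta'\rceil$ and an integer $m\ge2$ with $1/m<\delta$.

The plant may execute $m$ uncontrollable events at instants $0<\theta_1<\dots<\theta_m<1$, each resetting a separate clock. If it has not done so by time 1, every later command leads to *good*.

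Otherwise, using these clocks, it demands one row at each instant $\theta_j+k$ with integer $k\ge D$. The row is sent as simultaneous commands, and each letter is preceded by an $n$-bit address. The first address must be $0^n$, and the row ends with the first letter addressed $1^n$.

A row is a *step* if $j=m$ and $D$ divides $k$. The plant emits an uncontrollable bit at once after the event at $\theta_m$, and after each step. For each row $(C,C')$, its finite control checks that:

- $C$ is initial if this is the first row, and $C'$ is not rejecting;
- $C'=C$ if the row is not a step;
- in a step, $C'$ is a successor of $C$, and it is the one numbered by the last bit if $C$ is universal.

Once per run, just before an address, the plant may uncontrollably start one of the following tests.

- For a chosen bit position, it checks that this bit changes in the next address of the row exactly when all lower bits of the present address are 1.
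- It stores the address by resetting a fresh clock $x_i$ exactly when bit $i$ is 1, and stores the letter in its finite control. In the next row, it recognizes the same address by the guards $x_i<1$, and checks that the letters match.

The guards work because consecutive rows are less than one time unit apart, while clocks that were never reset exceed 1. The plant has polynomial size.

**Correctness.** Suppose that the input is accepted. The supervisor sends correct rows according to an accepting strategy and ignores the tests. Each $\theta_j$ and each bit is needed no earlier than $D$ time units after it occurs. Hence $D$, and therefore $\delta'$, is tolerable.

Suppose that the input is rejected and that $S$ is a proper $\delta$-supervisor. Consider the play with $\theta_j=(j-\frac12)/m$ and no tests, in which the bits follow a strategy that forces rejection.

Consecutive rows are $1/m<\delta$ apart. By Lemma 1, any test can be inserted and completed within $L(S)$ against the same commands. So all tests would pass. The addresses therefore count from 0 to $2^n-1$, and consecutive rows match. By induction, the rows describe a computation consistent with the strategy. A rejecting configuration appears, which is a contradiction. ∎

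### H. Proof of Theorem 5

For a Turing machine with a one-way infinite blank tape, a *strip* is an infinite sequence of rows of equal length with the following properties. Each row spells a step, the first row starts from the initial configuration, and consecutive rows match letter by letter. Strips correspond to infinite computations in bounded space.

The existence of a strip is undecidable. Indeed, a machine can simulate a given machine while counting its steps on the tape, and loop in place if that machine halts.

Let $\delta=p/q$ with positive integers $p,q$. We construct a plant $G_{p,q}$ that tolerates $\delta$ exactly when a strip exists.

**Construction.** The plant reads rows letter by letter as commands, with a flag on the last letter of each row. Letters must arrive at distinct times. Each row must be completed at most $p$ time units after the previous one, and the first by time $p$. The finite control checks the conditions on individual rows.

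Each occurrence of a letter is a *cell*. The *current cell* at time $t$ is the last one received strictly before $t$. The finite control holds its letter, the parity of its column, and whether it is first or last in its row.

After the first letter, the plant may execute two uncontrollable *probes*. Each requires that no letter has yet been executed at that instant. The first probe resets a clock $x$ and stores the data of the current cell. The second requires $x\le p$. A command *escape* leads to *good* between the probes, and to *bad* before the first probe.

The probes *agree* if their current cells:

- lie in consecutive rows;
- have the same column parity and the same first and last flags;
- have matching letters.

Agreement leads to *good*. If the probes disagree and $q=1$, the plant enters *bad* when $x=p$, and *good* when $x<p$.

If they disagree and $q>1$, a *dispute* begins, in which all commands except replies are ignored. The plant issues $q-1$ challenges, the first at once and each further one at once after the previous reply. The last correct reply leads to *good*. Until then, a deadline edge is enabled whenever $x\ge p$.

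**A strip gives a supervisor.** Let the rows have length $n$. Numbering from 0, schedule letter $i$ of row $j$ at time $(j+i/n)\delta$. Schedule *escape* $\delta$ after the first probe, and the correct reply $\delta$ after each challenge.

If the probes occur at $t$ and $t'$, then $t'\le t+\delta$ because of *escape*. If $t'=t+\delta$, they agree. If $t'<t+\delta$, a disagreement leads to *good* at time
$$t'+(q-1)\delta<t+p.$$
Thus *bad* is never reached.

For $q=1$, the guard $x\le p$ makes *escape* unnecessary, and there are no challenges. The fixed schedule of letters is then a proper supervisor for every delay.

**A supervisor gives a strip.** Let $S$ be a proper $\delta$-supervisor, and consider a play without probes. It contains no *escape*, and it contains infinitely many rows, each correct on its own.

Let $t$ be any time after the first letter. Cut the play at $t+\delta$ and insert probes at $t$ and $t+\delta$, the first before any command at time $t$. By Lemma 1, this run is in $L(S)$.

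Suppose that the probes disagree. For $q=1$, the run ends in *bad*. For $q>1$, continue it to a play. By Lemma 5, the last reply cannot occur before $t+q\delta=t+p$, so the deadline edge becomes enabled. Both cases are contradictions. Hence the current cells at $t$ and $t+\delta$ agree for every such $t$.

Each cell is current during an interval of positive length. The translate of this interval by $\delta$ lies in the next row and has constant column parity, so it lies within a single cell.

Adjacent cells of a row have adjacent translates and different parities, so they are mapped to adjacent cells. First cells are mapped to first cells, and last cells to last cells. Consecutive rows therefore have equal length and match letter by letter. They form a strip.

This proves 1). Taking $p=q=1$ proves 2). ∎

### I. Proof of Theorem 6

Let $\alpha=\sup_i\alpha_i$ for a computable sequence of rationals $\alpha_i\ge1$.

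Consider a nondeterministic machine that counts up to some $i$ of its choice and computes $\alpha_i=m/n$. It writes the bits
$$b_j=\lfloor jn/m\rfloor-\lfloor(j-1)n/m\rfloor,\qquad 1\le j\le m.$$
It then reads $b_1\cdots b_mb_m\cdots b_1$ repeatedly, one bit per step. A step of this phase is *loaded* if it reads a 1.

Counting forever needs unbounded space, so every strip belongs to some index $i$. Conversely, every index has a strip. Among the first $k$ steps of the last phase, the number of loaded steps differs from $k/\alpha_i$ by less than 1. Any $k$ consecutive steps therefore contain fewer than $k/\alpha_i+2$ loaded ones.

Extend $G_{1,1}$ for this machine with a buffer. Completing the row of a loaded step adds a job. Whenever the buffer is nonempty and no challenge is open, the plant issues a challenge at once. A correct reply removes one job. Four jobs in the buffer lead to *bad*. From the first probe on, the buffer is switched off and replies are ignored.

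First, each $\alpha_i$ is tolerable. Send a strip for $i$ at one row per time unit, as in Appendix B-H, and reply $\alpha_i$ after each challenge. During the first $s$ time units of a period with a nonempty buffer, at most $s+1$ rows are completed. So fewer than $s/\alpha_i+3$ jobs arrive, while at least $s/\alpha_i-1$ are removed. The buffer never holds four jobs.

Conversely, let $S$ be a proper $\delta$-supervisor with $\delta\ge1$. It is also a proper 1-supervisor. By the argument of Appendix B-H, a play without probes spells a strip for some $i$.

By the row deadline, at least $T/\alpha_i-O(1)$ jobs arrive by time $T$. By Lemma 5, at most $T/\delta$ are removed. The buffer is bounded, so $\delta\le\alpha_i$. Hence the margin is $\alpha$.

Some bounded, computable, nondecreasing sequence of rationals has a noncomputable limit [17]. An increasing rational affine map moves that limit into $(1,1+\varepsilon)$. ∎
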